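# Ockham's Razor without Determinacy: Efficiency for Trees of Mind-Changes, and When It Can Be Attained

Claude

*Autonomous unpublished manuscript*

### Abstract

Kelly's Ockham Equivalence Theorem says that, in a forcing-determinate problem, a convergent method minimizes sequences of mind-changes in every subproblem exactly when it obeys Ockham's razor. This paper removes the determinacy hypothesis. It extends the equivalence from finite sequences to well-founded trees of mind-changes of any ordinal rank, with answers charged in any quasi-order. It then determines for which charges efficiency is always attainable. Every solvable problem with charges in a given quasi-order has an efficient solution *exactly* when that quasi-order is a well-quasi-order (for sequences) or a better-quasi-order (for trees). In particular, every solvable problem with finitely many answers has a solution whose entire branching record of mind-changes maps into that of every rival solution, in every subproblem. These results need no countability, definability, or completeness assumption on the data. As in Kelly's theorem, methods are deterministic and suspension of judgment is free.

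## 0.1 Introduction

A scientist who favors simple theories has no assurance that the world is simple. So what does the preference buy? K. Kelly (2005) answered that it buys a straight path. Nature can drive any convergent method through certain reversals of opinion, and a method that follows Ockham's razor suffers no others. His Ockham Equivalence Theorem (proposition 5 of that paper) states that the efficient solutions to a problem are precisely its Ockham solutions, provided that certain infinite games associated with the problem are determined.

That leaves three things to worry about. First, there is the proviso. Kelly secures it by Borel determinacy, for solvable problems with countably many answers and a Borel set of information streams. Second, methods are compared one output sequence at a time, and such a comparison can overlook a plainly gratuitous guess. Third, an equivalence between two classes is little comfort if both are empty, and Kelly exhibits a solvable problem in which they are.

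This essay addresses all three. The proviso turns out to hold in every solvable problem (proposition 3). The equivalence holds for a whole range of standards of comparison, each with its own razor, running from Kelly's up to the comparison of entire trees of mind-changes. Under each standard, a violator is beaten by a method obtained just by withholding some of the violator's conjectures (proposition 4). Finally, efficient solutions exist for every solvable problem with finitely many answers, even under the most demanding standard. For arbitrary questions, the ways of charging for answers that guarantee existence are characterized exactly (proposition 7). I work in ZFC, and the proofs are collected in the Appendix.

## 0.2 Some Earlier Efficiency Arguments

One line of work after Kelly's paper changes the costs. Kelly (2007) compares worst-case numbers and times of retractions within classes of worlds of equal complexity, and Kelly and Mayo-Wilson (2010) extend that kind of argument to randomized methods. Those theorems concern different losses, and I do not claim to subsume them.

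A second line stays with sequences of conjectures. Genin and Kelly (2019) assume a countable information basis, allow disjunctive conjectures, and show that Ockham's razor and related principles are necessary for minimizing cycles or reversals. The topological description of forcible sequences, already foreshadowed in Kelly (2005, §0.11), belongs to that line. I extend it to trees.

A third line counts mind-changes with ordinals (Freivalds and Smith 1993). Luo and Schulte (2006) characterize the language learners that achieve the least ordinal bound in every subproblem: they conjecture languages of maximal accumulation order. This is the closest transfinite precedent. An ordinal forgets which answers were produced, however, and it cannot separate methods when no ordinal bound exists. Kelly's central example, counting the particles that a device will ever emit, has no such bound.

Descriptive set theory has an object that remembers both the answers and the ordinals. Hertling (1993) and Selivanov (2007) classify finite partitions by labelled forests. Kihara and Montalbán (2019), who read such forests as processes of mind-changes, extend the classification to Borel functions from Baire space into a better-quasi-order. I borrow labelled forests and the use of better-quasi-orders from this literature. Its theorems classify *problems* up to continuous reduction. The question here is which *methods* are optimal in all subproblems at once, over an arbitrary set of data streams, where the forest of a convergent method need not even be well-founded.

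## 0.3 The Countdown

Suppose that a device emits particles at arbitrary intervals. Each particle is stamped with a natural number, and each stamp after the first is smaller than its predecessor. The question is whether the total number of particles will be even or odd.

The sensible method reports the parity of the number seen so far. A rash method opens with "odd", before anything has happened, and behaves sensibly thereafter. Surely the opening guess is a blunder. But no single output sequence reveals it. A first particle with a large enough stamp can lead the sensible method through any finite number of alternations, so whatever the rash method does on one stream, the sensible method does on another.

The difference lies in *when nature must commit herself*. To extract "odd" from the sensible method she has to show a stamp, which limits what she can do afterward. From the rash method she gets "odd" with all her options intact. So consider the tree whose root says "odd" and which then branches into alternating sequences of every finite length. The rash method exhibits that tree and the sensible method does not. The plan is to let nature's threats be trees.

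## 0.4 Problems and Solutions

A *problem* consists of a set $X$ of inputs, a non-empty set $K\subseteq X^\omega$ of *streams*, a set $\mathcal Q$ of *answers*, and a function $f:K\to\mathcal Q$ giving the true answer for each stream. All of these are arbitrary. Let $K_A=f^{-1}(A)$.

A *history* is a finite initial segment $x|n$ of some stream $x$. Write $s\preceq u$ when $u$ extends $s$, and let $K_s$ be the set of streams extending $s$. The sets $K_s$ form a basis for a topology on $K$, whose closure operator is written $\mathrm{cl}$.

A *method* $M$ assigns to each history an answer or the suspension mark "?". It is a *solution* if, for each stream $x$, $M(x|n)=f(x)$ for all sufficiently large $n$. The *subproblem* at $s$ retains the streams in $K_s$ and counts outputs only from $s$ onward. In a solvable problem, any solution to a subproblem can be patched into a solution to the whole, so only the latter need be considered. A method $N$ *censors* $M$ if $N(u)\in\{M(u),?\}$ for every $u$.

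Kelly's topological problems are included. Take the inputs to be open sets, the streams to be his information sequences, and $f(x)$ to be the answer that $x$ is for.<sup>1</sup>

<sup>1</sup> Positions that extend to no information sequence are ones at which nature has already forfeited. They are ignored throughout.

## 0.5 Comparing Trees of Mind-Changes

A history $u\succeq s$ is an *adoption* by $M$ in the subproblem at $s$ if $M(u)$ is an answer and differs from the latest answer, if any, that $M$ gave at a history $v$ with $s\preceq v\prec u$. So the adoptions are the first conjectures and the mind-changes.

A *tariff* is a function $c:\mathcal Q\to C$ into a quasi-ordered set $(C,\sqsubseteq)$ of *charges*. The *identity tariff* has $C=\mathcal Q$, ordered by equality, so that adopting one answer is never traded against adopting another. The *flat tariff* has just one charge, so that adoptions are merely counted. In between, one may sort the answers into kinds or grade them by gravity.

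A *forest* is a partially ordered set, labelled by charges, in which the predecessors of each node form a finite chain. Forest $G$ *maps into* forest $H$, written $G\le H$, if there is a function $\phi:G\to H$, not necessarily injective, such that

$$u\prec v\ \Rightarrow\ \phi(u)\prec\phi(v),\qquad \mathrm{label}(u)\sqsubseteq\mathrm{label}(\phi(u)).$$

A *map* between forests will always mean such a function. The *record* $R(M,s)$ is the forest of adoptions by $M$ in the subproblem at $s$, ordered by extension, with $u$ labelled by $c(M(u))$.

A *pattern* is a forest with one root and no infinite branch. Each pattern has the form $a*F$, where $a$ is the label of the root and $F$ is the family of patterns immediately above the root. Its *rank* is

$$\mathrm{rk}(a*F)=\sup\{\mathrm{rk}(t)+1:t\in F\}.$$

If $t\le t'$, then $\mathrm{rk}(t)\le\mathrm{rk}(t')$. A pattern without branching is a *chain*, which is just a non-empty finite sequence of charges. Say that $M$ *exhibits* $t$ at $s$ if $t\le R(M,s)$.

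A *standard* consists of a tariff and a class $\mathcal T$ of patterns, taken up to isomorphism, such that:

- **(S1)** If $a*F\in\mathcal T$, then each member of $F$ is in $\mathcal T$.
- **(S2)** If $A\ne B$ are answers and $t\in\mathcal T$ has root label $\sqsubseteq c(A)$, then $c(B)*\{t\}\in\mathcal T$.

Call $\mathcal T$ *regular* if it satisfies (S1) and contains $b*\{t\}$ for all $b\in C$ and $t\in\mathcal T$. A regular class makes a standard with any tariff into $C$. The chains are regular, as are the finite patterns, the patterns of rank below a given limit ordinal, and all patterns. A standard that uses all patterns is *full*. *Kelly's standard* consists of the identity tariff and the chains in which neighboring labels differ.

Fix a standard. Method $M$ is *as good as* $N$ at $s$ if every pattern in $\mathcal T$ that $M$ exhibits at $s$ is exhibited by $N$ at $s$. It is *better* if, moreover, the converse fails. A solution is *efficient* if it is as good as every solution at every history. One solution *beats* another if it is as good at every history and better at some history.

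A full standard might seem to compare records only piece by piece. In fact the pieces can be assembled, even when the records have infinite branches.

**Proposition 1 (One Map Suffices)** *Under a full standard, $M$ is as good as $N$ at $s$ if and only if $R(M,s)\le R(N,s)$.*

Thus, whatever nature does to $M$, she can do to $N$ step by step, without knowing how the treatment of $M$ will continue. In particular, if the adoptions of $N$ can be assigned strictly decreasing ordinals below $\alpha$, then so can those of $M$. Under the flat tariff, the full standard compares just these ordinal bounds. That is the criterion of Luo and Schulte, apart from the convention of charging for a first conjecture.

## 0.6 Demonic Patterns and Ockham's Razor Defined

Following Kelly, personify nature's opportunities as a demon. His opportunities can be described without mentioning methods. For $Z\subseteq K$, let

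$$\partial Z=\{x\in K: x\in\mathrm{cl}(Z\setminus K_{f(x)})\}.$$

The operation is monotone. If $Z$ is closed, then $\partial Z\subseteq Z$, and $\partial Z$ consists of the streams whose answers are never verified even on the assumption that $Z$ is true.<sup>2</sup> By recursion on rank, define

$$S(a*F)=\{x\in K:a\sqsubseteq c(f(x))\}\cap\bigcap_{t\in F}\partial Z(t),\qquad Z(t)=\mathrm{cl}\,S(t).$$

Say that $t$ is *demonic* at $s$ if $Z(t)$ meets $K_s$, or equivalently, since $K_s$ is open, if $S(t)$ does. Say that $t$ is *demonic against $A$* at $s$ if $Z(t)\cap K_s\not\subseteq K_A$. Each of these properties passes from a history to its initial segments. Directly from the definitions,

$$x\in\partial Z(t)\iff t\text{ is demonic against }f(x)\text{ at every initial segment of }x.\tag{$*$}$$

An answer $A$ *invites* the pattern $a*F$ at $s$ if $a\sqsubseteq c(A)$ and every member of $F$ is demonic against $A$ at $s$. The idea is that a scientist who says $A$ supplies the root, and the demon can supply the rest.

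Answer $A$ is *Ockham* at $s$ if every pattern in $\mathcal T$ that it invites at $s$ is demonic at $s$. A solution is *Ockham* if every answer it gives is Ockham where it is given. This definition is modelled on proposition 1 of Kelly (2005), according to which an answer $A$ is simplest in a solvable problem exactly when prefixing $A$ to a forcible sequence always yields a forcible sequence. For a fixed tariff, enlarging $\mathcal T$ can only make the razor stricter.

<sup>2</sup> For closed $Z$, this is the set of discontinuities of $f$ restricted to $Z$. Iterating that operation is a familiar way to measure discontinuity (cf. Hertling 1996).

## 0.7 Forcing without Determinacy

The next result says that the demonic patterns are exactly the unavoidable ones. It also says that avoiding any other pattern takes nothing more than selective silence.

**Proposition 2 (Forcing Characterization)** *In a solvable problem, under any tariff, a pattern is demonic at $s$ if and only if every solution exhibits it at $s$. If it is not demonic at $s$, then every solution is censored by a solution that does not exhibit it at $s$.*

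In Kelly's *$\sigma$-avoidance game*, the demon wins if he presents a stream on which the scientist either fails to converge to the truth or produces the answers of the finite sequence $\sigma$ in order. A problem is *forcing-determinate* if all these games are determined. Kelly uses determinacy to pass from "no solution avoids $\sigma$" to "the demon has a winning strategy". Proposition 2 makes the passage directly, since the sets $S(t)$ tell the demon where to go.

**Proposition 3 (Determinacy for Free)** *Let the problem be solvable and adopt Kelly's standard. The demon has a winning strategy in the $\sigma$-avoidance game at $s$ if $\sigma$ is demonic at $s$, and the scientist has one otherwise. Hence, every solvable problem is forcing-determinate. Furthermore, "Ockham" and "efficient" have the same extensions as in Kelly (2005).*

## 0.8 Ockham = Efficient = Unbeaten

The first main result can now be stated.

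**Proposition 4 (General Equivalence Theorem)** *For every problem, every standard, and every solution $M$, the following are equivalent.*

1. *$M$ is Ockham.*
2. *At each history, every pattern in $\mathcal T$ that $M$ exhibits is demonic.*
3. *$M$ is efficient.*
4. *No solution beats $M$.*

*If these conditions fail, then $M$ is beaten by a solution that censors it.*

Under Kelly's standard, the equivalence of (1) and (3) is his theorem with its hypothesis deleted. Under a full standard, proposition 1 turns it into the statement that a solution is Ockham exactly when its whole record maps into the record of every rival solution, in every subproblem.

The last clause has force even when no efficient solution exists. And the improvement it promises involves no trade of mind-changes between streams: on each stream, the answers that a censor of $M$ adopts form a subsequence of those that $M$ adopts on the same stream.

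Kelly draws a stronger conclusion against violators under the further hypothesis that the problem is "stacked" (his proposition 6). Transposing his definition to patterns, say that $N$ is *strongly better* than $M$ at $s$ if every pattern in $\mathcal T$ that $N$ exhibits at $s$ maps into a pattern in $\mathcal T$ that $M$ exhibits at $s$ and $N$ does not. Once branching is allowed, the further hypothesis is unnecessary.

**Proposition 5 (Strong Necessity without Stacking)** *Let the tariff be arbitrary, and let $\mathcal T$ be the class of all patterns or of all finite patterns. If solution $M$ gives a non-Ockham answer at $s$, then some solution that censors $M$ is strongly better than $M$ at $s$. So is every efficient solution.*

## 0.9 When Ockham Can Be Obeyed

A method can always obey the razor by keeping silent. The difficulty is to obey it and still converge.

**Proposition 6 (Existence Criterion)** *Under any standard, a solvable problem has an efficient solution if and only if, along each stream, the true answer is Ockham from some stage onward. In that case, replacing the non-Ockham outputs of any solution with "?" yields an efficient solution.*

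Why should the truth ever become Ockham? Along a stream, the patterns that are demonic against the true answer can only dwindle. If they stop dwindling, then the remaining threats are permanent, and nothing is gained by further waiting. So the issue is whether threats can keep expiring forever.

That is a question of order theory. A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence $a_0,a_1,\dots$ in it has $a_i\sqsubseteq a_j$ for some $i<j$. Let $[\omega]^\omega$ be the space of infinite increasing sequences of natural numbers, and let $Y^-$ be $Y$ without its first entry. A quasi-order $C$ is a *better-quasi-order* (bqo) if, for every continuous $h$ from $[\omega]^\omega$ into the discrete space $C$, there is a $Y$ with $h(Y)\sqsubseteq h(Y^-)$. Finite quasi-orders and well-orders are bqo, and every bqo is wqo. Some wqos are not bqo (Rado 1954).<sup>3</sup>

Here is the second main result.

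**Proposition 7 (Existence Theorem)** *Under any standard whose class $\mathcal T$ is wqo by $\le$, every solvable problem has an efficient solution.*

*Moreover, fix a non-empty quasi-order $C$ and a regular class $\mathcal T$ of patterns over $C$. Say that efficiency is* always attainable *if every solvable problem, under every tariff into $C$, has an efficient solution. Then:*

1. *Efficiency is always attainable if and only if $\mathcal T$ is wqo by $\le$.*
2. *For chains, and for finite patterns, efficiency is always attainable if and only if $C$ is wqo.*
3. *For all patterns, efficiency is always attainable if and only if $C$ is bqo.*

*In particular, if $C$ is finite, then every solvable problem has an efficient solution under every standard with charges in $C$.*

For a solvable problem with finitely many answers, take the identity tariff. It follows that Kelly's equivalence is never vacuous for such a problem. More than that, a single solution has a record that maps into every rival solution's record in every subproblem, and such a solution is obtained from *any* solution by deleting its violations of the full razor.

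With infinitely many answers, the charges of the identity tariff are not wqo. That is what makes room for Kelly's example of a solvable problem without an efficient solution (2005, §0.15). Existence is restored under the flat tariff, under any sorting of the answers into finitely many kinds, and under any grading of them by ordinals. The price is that a coarser tariff may prohibit less.

<sup>3</sup> Better-quasi-orders are due to Nash-Williams (1965); see Pequignot (2017) for an introduction. The definition above is the form stated by Kihara and Montalbán (2019), whose analysis also follows the complexity of a function's restrictions along a stream. For earlier connections between these orders and mind-change complexity, see Akama (2011).

## 0.10 What the Sharper Razor Says

Kelly's razor sometimes approves of several incompatible answers at once, as it does in the countdown. For closed sets of streams, the full razor never does. Here $K$ is *closed* if it contains every element of $X^\omega$ all of whose finite initial segments are histories.

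**Proposition 8 (A Decisive Razor)** *Let the problem be solvable, let $K$ be closed, and let the standard be full. Then at most one answer is Ockham at each history. If, in addition, $C$ is bqo, then the method that gives the Ockham answer when there is one, and suspends otherwise, is an efficient solution. Every efficient solution censors it, so none converges sooner on any stream.*

In that case the razor is by itself a complete method of inquiry.

Could a bounded stock of patterns do the same work? For a limit ordinal $\lambda$, the *$\lambda$-countdown* has as streams all non-increasing $\omega$-sequences of ordinals $\le\lambda$. A *drop* is an entry smaller than its predecessor, where the first entry is compared with $\lambda$. The question is the parity of the number of drops. The example of section 0.3 is the case $\lambda=\omega$.

**Proposition 9 (No Rank Suffices)** *Give the $\lambda$-countdown the identity tariff. Before the first drop, both answers are Ockham for the patterns of rank below $\lambda$, and hence under Kelly's standard. Under the full standard, the unique Ockham answer at each history is the parity of the number of drops so far.*

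So the rash method is efficient by Kelly's standard and is beaten by the full standard.

The sharper razor leaves the familiar verdicts alone. Call a problem *stratified* if each set $\mathrm{cl}(K_A)\setminus K_A$ is closed, and $K_A\subseteq\mathrm{cl}(K_B)$ whenever $K_A$ meets $\mathrm{cl}(K_B)$. Particle counting, presented as bit streams with finitely many ones, is stratified, since the closure of "exactly $n$" is "at most $n$".

**Proposition 10 (Agreement in Stratified Problems)** *In a stratified problem with the identity tariff, the same answers are Ockham under Kelly's standard and under the full standard.*

In such problems, Kelly's Ockham solutions were already efficient in the stronger sense of proposition 1.

## 0.11 Conclusion: What the Razor Needs

The equivalence between Ockham's razor and efficiency needs no determinacy hypothesis and no restriction to finite sequences of opinions. The substantive condition arises when one asks whether the razor can always be obeyed by a convergent method, and it is a condition on the charges: they must be wqo for sequences and bqo for trees.

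Some limits of the original account remain. Suspension of judgment costs nothing, and the existence proofs rely on that. Methods may consult the whole history and need not be computable. Nor do the results say which standard a scientist ought to care about. They say, for each standard, exactly which convergent methods meet it.

## 0.12 Bibliography

- Akama, Y. (2011) "A New Order Theory of Set Systems and Better Quasi-orderings", arXiv:1112.2801.
- Freivalds, R. and Smith, C. (1993) "On the Role of Procrastination in Machine Learning", *Information and Computation* 107: 237-271.
- Galvin, F. and Prikry, K. (1973) "Borel Sets and Ramsey's Theorem", *Journal of Symbolic Logic* 38: 193-198.
- Genin, K. and Kelly, K. (2019) "Theory Choice, Theory Change, and Inductive Truth-Conduciveness", *Studia Logica* 107: 949-989.
- Hennessy, M. and Milner, R. (1985) "Algebraic Laws for Nondeterminism and Concurrency", *Journal of the ACM* 32: 137-161.
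- Hertling, P. (1993) *Topologische Komplexitätsgrade von Funktionen mit endlichem Bild*. Informatik-Berichte 152, FernUniversität Hagen.
- Hertling, P. (1996) "Topological Complexity with Continuous Operations", *Journal of Complexity* 12: 315-338.
- Higman, G. (1952) "Ordering by Divisibility in Abstract Algebras", *Proceedings of the London Mathematical Society* (3) 2: 326-336.
- Kelly, K. (2005) "Simplicity, Truth, and the Unending Game of Science", manuscript of December 12, Carnegie Mellon University.
- Kelly, K. (2007) "Ockham's Razor, Empirical Complexity, and Truth-finding Efficiency", *Theoretical Computer Science* 383: 270-289.
- Kelly, K. and Mayo-Wilson, C. (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679-712.
- Kihara, T. and Montalbán, A. (2019) "On the Structure of the Wadge Degrees of BQO-valued Borel Functions", *Transactions of the American Mathematical Society* 371: 7885-7923.
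- Kruskal, J. (1960) "Well-quasi-ordering, the Tree Theorem, and Vazsonyi's Conjecture", *Transactions of the American Mathematical Society* 95: 210-225.
- Laver, R. (1971) "On Fraïssé's Order Type Conjecture", *Annals of Mathematics* 93: 89-111.
- Luo, W. and Schulte, O. (2006) "Mind Change Efficient Learning", *Information and Computation* 204: 989-1011.
- Nash-Williams, C. (1965) "On Well-quasi-ordering Infinite Trees", *Proceedings of the Cambridge Philosophical Society* 61: 697-720.
- Pequignot, Y. (2017) "Towards Better: A Motivated Introduction to Better-quasi-orders", *EMS Surveys in Mathematical Sciences* 4: 185-218.
- Rado, R. (1954) "Partial Well-ordering of Sets of Vectors", *Mathematika* 1: 89-95.
- Selivanov, V. (2007) "Hierarchies of $\Delta^0_2$-measurable $k$-partitions", *Mathematical Logic Quarterly* 53: 446-461.

## 0.13 Appendix: Proofs

Inductions on patterns are inductions on rank. A map from a pattern is *rooted at* the image of the root. When a method $N$ and a subproblem $s$ are fixed, and $N$ gives an answer at $v\succeq s$, let $\hat v$ be the last adoption $\preceq v$. Then $N(\hat v)=N(v)$. If $N$ also gives an answer at $w\succeq v$, then $\hat v\preceq\hat w$, and if the two answers differ, then $v\prec\hat w$.

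**Proof of proposition 1.** If $R(M,s)\le R(N,s)$, then $M$ is as good as $N$ at $s$, by composition. The converse is a simulation argument in the style of Hennessy and Milner (1985). Let $G,H$ be forests such that every pattern that maps into $G$ maps into $H$. For a node $u$ of either forest, with label $\ell(u)$, let $P(u)$ be the class of patterns having a map into that forest rooted at $u$.

*Claim: if $u\in G$, $V\subseteq H$, and $P(u)\subseteq\bigcup_{v\in V}P(v)$, then $P(u)\subseteq P(v)$ for some $v\in V$.* Otherwise, choose $a_v*F_v\in P(u)\setminus P(v)$ for each $v\in V$. Let $F$ be the disjoint union of the families $F_v$. Then $\ell(u)*F$ is in $P(u)$, and hence in some $P(v)$ with $v\in V$. But $a_v*F_v$ maps into $\ell(u)*F$ root to root, so it too is in $P(v)$. Contradiction.

Define $\phi:G\to H$ by recursion on the number of predecessors, so that $P(u)\subseteq P(\phi(u))$. For minimal $u$, apply the claim with $V=H$. Now let $u'$ be an immediate successor of $u$. If $t\in P(u')$, then $\ell(u)*\{t\}\in P(u)\subseteq P(\phi(u))$, so $t\in P(v)$ for some $v\succ\phi(u)$. Apply the claim to $u'$ with $V=\{v:v\succ\phi(u)\}$ to obtain $\phi(u')$. The resulting function is strictly increasing. The one-node pattern labelled $\ell(u)$ is in $P(u)$, so $\ell(u)\sqsubseteq\ell(\phi(u))$. $\dashv$

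**Lemma A (Forcing)** *Let $N$ be a solution, let $s$ be a history, and let $t$ be a pattern.*

*(a) If $t$ is demonic at $w\succeq s$, then $N$ gives an answer at some $v\succeq w$ such that $t$ has a map into $R(N,s)$ rooted at $\hat v$.*

*(b) If $v\succeq s$ and $N(v)$ is an answer that invites $t$ at $v$, then $t$ has a map into $R(N,s)$ rooted at $\hat v$.*

**Proof.** Let $t=a*F$ and assume both statements for the members of $F$.

For (b), let $A=N(v)$ and $t'\in F$. Choose $y\in Z(t')\cap K_v$ with $f(y)\ne A$. Since $N$ is a solution, $N(w)=f(y)$ at some initial segment $w\succeq v$ of $y$. Then $v\prec\hat w$, and $t'$ is demonic at $w$. By (a) for $t'$, there is a map of $t'$ into $R(N,s)$ rooted at or above $\hat w$, and hence strictly above $\hat v$. Combine these maps for all $t'\in F$, and send the root of $t$ to $\hat v$. This is a map because $a\sqsubseteq c(A)$.

For (a), choose $x\in S(t)\cap K_w$ and an initial segment $v\succeq w$ of $x$ with $N(v)=f(x)$. By $(*)$, $f(x)$ invites $t$ at $v$. Apply (b). $\dashv$

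**Lemma B (Avoidance)** *If $M$ is a solution and $t$ is not demonic at $s$, then some solution $N$ censors $M$ and does not exhibit $t$ at $s$.*

**Proof.** Let $N$ agree with $M$ at histories that do not extend $s$. From $s$ onward, $N$ maintains a state $(p,B)$. Here $p$ is the subtree of $t$ at some node, and $B$ is the latest answer that $N$ has given in the subproblem, or $\bot$ if there is none. Put $K_\bot=\emptyset$. The state on entering $s$ is $(t,\bot)$. On entering $u$ in state $(p,B)$, with $p=a*F$, proceed as follows.

- If $M(u)$ is "?" or $B$, copy it and keep the state.
- Otherwise, let $A=M(u)$. The *candidates* are the members of $F$ if $a\sqsubseteq c(A)$, and $p$ alone if not. If some candidate is not demonic against $A$ at $u$, take the first such $p'$ in a fixed well-ordering, say $A$, and pass to state $(p',A)$. If there is no such candidate, say "?" and keep the state.

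So $N$ censors $M$, and the state changes exactly at the adoptions of $N$. By induction on length, the state $(p,B)$ on entering $u$ satisfies

$$Z(p)\cap K_u\subseteq K_B.\tag{1}$$

*$N$ is a solution.* Only streams $x\in K_s$ need checking. Let $A=f(x)$, and choose $n_0$ at least the length of $s$ such that $M(x|n)=A$ for all $n\ge n_0$. If $N$ says $A$ at one such stage, it does so ever after. Suppose that it says "?" at all such stages. Then the state is a constant $(p,B)$ with $B\ne A$, so $x\notin Z(p)$ by (1). Write $p=a*F$. If $a\sqsubseteq c(A)$, then, since $x\notin S(p)$, some $p'\in F$ has $x\notin\partial Z(p')$. If $a\not\sqsubseteq c(A)$, then the candidate $p'=p$ has $x\notin\partial Z(p')$, since $\partial Z(p)\subseteq Z(p)$. In either case, by $(*)$, the candidate $p'$ is not demonic against $A$ at $x|n$ for all large $n$. So $N$ says $A$ after all. Contradiction.

*$N$ does not exhibit $t$ at $s$.* I show by induction on $p$ that if an adoption $u$ is entered with first state coordinate $p$, then no map of $p$ into $R(N,s)$ is rooted at any $r\succeq u$. Suppose that $\phi$ is such a map, where $p=a*F$. Let $v$ be the first adoption with $u\preceq v\preceq r$ and $a\sqsubseteq c(N(v))$. There is one, since $r$ qualifies. Then $v$ is entered with $p$ and left with some $p'\in F$. The restriction of $\phi$ to $p'$ is rooted at some $r'\succ r$. The first adoption $u'$ with $v\prec u'\preceq r'$ is entered with $p'$, which contradicts the induction hypothesis.

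Finally, every adoption extends a minimal adoption, and minimal adoptions are entered with $t$. So $t\not\le R(N,s)$. $\dashv$

**Proof of proposition 2.** Apply lemma A(a) with $w=s$, and lemma B. $\dashv$

It follows that, in a solvable problem,

$$t\le t'\ \Rightarrow\ Z(t')\subseteq Z(t).\tag{2}$$

For let $x\in Z(t')$. At each initial segment of $x$, every solution exhibits $t'$ and hence $t$, so $t$ is demonic there. Since $Z(t)$ is closed, $x\in Z(t)$.

**Proof of proposition 3.** Kelly's maps between sequences may be many-one, so immediate repetitions can be contracted. The demon forces the empty sequence by presenting any stream. So let $\sigma=(A_0,\dots,A_k)$ have distinct neighbors, and let $\sigma_i=(A_i,\dots,A_k)$.

If $\sigma$ is not demonic at $s$, lemma B supplies a winning strategy for the scientist. If it is, the demon chooses $x_0\in S(\sigma_0)\cap K_s$. Having chosen $x_i\in S(\sigma_i)$, he presents it until the scientist says $A_i$, at history $v$, say. If $i<k$, then $x_i\in\partial Z(\sigma_{i+1})\subseteq\mathrm{cl}\,S(\sigma_{i+1})$, so he can switch to some $x_{i+1}\in S(\sigma_{i+1})\cap K_v$. If $i=k$, he stays with $x_k$. Every play presents one of the streams $x_i$. Either the scientist fails to converge to $f(x_i)=A_i$, or the scientist produces $\sigma$. So the demon wins.

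Thus, the demonic chains are Kelly's forcible sequences. A chain beginning with $B\ne A$ is demonic against $A$ if and only if it is demonic, because its set $S$ lies in $K_B$. So $A$ is Ockham in the present sense if and only if $(A)$ is demonic and prefixing $A$ to any demonic chain that begins with another answer gives a demonic chain. After contraction of repetitions, this is the condition in Kelly's proposition 1.

As for efficiency, delete the question marks from a solution's output sequence and contract repetitions. What remains is its finite, non-empty sequence of adopted answers. One output sequence maps into another in Kelly's sense exactly when the first adopted sequence is a subsequence of the second. Since every history extends to a stream, the chains that a solution exhibits at $s$ are exactly the non-empty subsequences of its adopted sequences in that subproblem. Adopted sequences themselves have distinct neighbors. So the two relations "as good as" coincide on solutions. $\dashv$

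**Lemma C (Censoring)** *If $N$ censors $M$, then $R(N,s)\le R(M,s)$ for every $s$.*

**Proof.** Send each adoption $u$ of $N$ to the last adoption $\hat u\preceq u$ of $M$. The answer is preserved. If $u\prec v$ are consecutive adoptions of $N$, then $M(u)\ne M(v)$, so $\hat u\preceq u\prec\hat v$. Hence, the function is strictly increasing. Since $\hat u\preceq u$, it also keeps each adoption on its own stream. $\dashv$

**Lemma D (Rival Answers)** *If $B$ is Ockham at $v$, $A\neq B$ is an answer, and $t\in\mathcal T$ is demonic at $v$, then $t$ is demonic against $A$ at $v$.*

**Proof.** Otherwise, $\emptyset\ne Z(t)\cap K_v\subseteq K_A$. Then $S(t)$ meets $K_A$, so the root label of $t$ is $\sqsubseteq c(A)$. By (S2), $c(B)*\{t\}\in\mathcal T$. Also, $t$ is demonic against $B$ at $v$, so $B$ invites $c(B)*\{t\}$, which is therefore demonic at $v$. Hence, there is some $x\in\partial Z(t)\cap K_v$. Since $\partial Z(t)\subseteq Z(t)$, we have $f(x)=A$. By $(*)$, $t$ is demonic against $A$ at $v$. Contradiction. $\dashv$

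**Proof of proposition 4.** (1) implies (2). Let $M$ be Ockham. I show by induction on $t\in\mathcal T$ that if $t$ has a map into $R(M,s)$ rooted at $u$, then $t$ is demonic at $u$, and hence at $s$.

Write $t=a*F$ and $A=M(u)$, so that $a\sqsubseteq c(A)$. Let $t'\in F$. The restriction of the map to $t'$ is rooted at some $u'\succ u$. By (S1) and the induction hypothesis, $t'$ is demonic at $u'$. Let $v$ be the first adoption with $u\prec v\preceq u'$. Then $M(v)\ne A$, $M(v)$ is Ockham at $v$, and $t'$ is demonic at $v$. By lemma D, $t'$ is demonic against $A$ at $v$, and hence at $u$. So $A$ invites $t$ at $u$. Since $A$ is Ockham at $u$, $t$ is demonic at $u$.

That (2) implies (3) follows from proposition 2. That (3) implies (4) is immediate.

(4) implies (1). Suppose that $M(s)$ is a non-Ockham answer. It invites some $t_0\in\mathcal T$ that is not demonic at $s$. By lemma A(b), $M$ exhibits $t_0$ at $s$. By lemma B, some solution $N$ censors $M$ and does not exhibit $t_0$ at $s$. By lemma C, $N$ is as good as $M$ at every history. So $N$ beats $M$. This also proves the last clause. $\dashv$

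**Proof of proposition 5.** Let $A=M(s)$, and take $t_0$ as in the preceding paragraph. Let $N$ be any solution that is as good as $M$ at $s$ and does not exhibit $t_0$ there. The censor just constructed qualifies. So does every efficient solution, by condition (2) of proposition 4.

Suppose that $N$ exhibits $t_1\in\mathcal T$ at $s$. For $i=0,1$, write $t_i=a_i*F_i$ and fix a map of $t_i$ into $R(M,s)$. That record has least element $s$. Let $G_i=F_i$ if the map is rooted at $s$, and let $G_i=\{t_i\}$ otherwise. Put $t^*=c(A)*(G_0\sqcup G_1)$, which is in $\mathcal T$.

Every member of $G_i$ maps into $R(M,s)$ strictly above $s$, so $M$ exhibits $t^*$ at $s$. Also, $t_i\le t^*$: in the first case because $a_i\sqsubseteq c(A)$, and in the second case trivially. Since $N$ does not exhibit $t_0$ at $s$, it does not exhibit $t^*$ there. $\dashv$

**Proof of proposition 6.** An efficient solution is Ockham by proposition 4, and it eventually gives the true answer forever. So the condition is necessary. If the condition holds, then deleting the non-Ockham outputs of a solution changes it at only finitely many stages along each stream. The result is an Ockham solution, which is efficient by proposition 4. $\dashv$

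**Proof of proposition 7.** *Existence when $\mathcal T$ is wqo.* Fix a stream $x$ in a solvable problem, and let $A=f(x)$. Let $D_n$ be the class of patterns in $\mathcal T$ that are demonic against $A$ at $x|n$. These classes decrease with $n$, and by (2) each is closed downward in $\mathcal T$.

Suppose that there are $n_0<n_1<\cdots$ and patterns $t_i\in D_{n_i}\setminus D_{n_i+1}$. For some $i<j$ we have $t_i\le t_j$, and so $t_i\in D_{n_j}\subseteq D_{n_i+1}$. Contradiction. Hence, $D_n$ is constant from some stage $m$ onward.

Let $n\ge m$, and let $A$ invite $a*F\in\mathcal T$ at $x|n$. By (S1), each $t\in F$ is in $D_n$, and hence in every $D_k$. By $(*)$, $x\in\partial Z(t)$. Thus, $x\in S(a*F)$, and $a*F$ is demonic at $x|n$. So $A$ is Ockham at $x|n$. Apply proposition 6.

*Failure when $\mathcal T$ is regular and not wqo.* Take $t_0,t_1,\dots$ in $\mathcal T$, with disjoint sets of nodes, such that $t_n\not\le t_m$ whenever $n<m$. Add a new node $o$ with an arbitrary label $a\in C$. Let both the inputs and the answers be these nodes, and charge each answer its label. The streams are the constant sequence $o^\omega$ and the sequences

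$$o^n\,p_0\,p_1\,p_2\cdots\qquad(n\ge0),$$

where $p_0$ is the root of $t_n$, and each $p_{i+1}$ is $p_i$ or an immediate successor of $p_i$. Every stream is eventually constant, and its true answer is its final value. The method $M$ that repeats the last input, saying $o$ at the empty history, is a solution.

A stream with final value $p\ne o$ is, for each immediate successor $q$ of $p$, a limit of streams with final value $q$. By induction, it therefore lies in $S(t^p)$, where $t^p$ is the subtree at $p$. So $t_n$ is demonic against $o$ at the history $o^n$. Hence, $o$ invites $t^*=a*\{t_n\}$ there, and $t^*\in\mathcal T$ by regularity.

Let $N$ agree with $M$, except that $N(o^n)={?}$. Then $N$ is a solution, and $R(N,o^n)$ consists of two trees. The first is rooted at $o^np_0$, and it maps into $t_n$ by taking last inputs. The second is rooted at $o^{n+1}$, and each subtree immediately above its root maps in the same way into some $t_m$ with $m>n$. A map of $t^*$ into the first tree would give $t^*\le t_n$, which is impossible by rank. A map into the second would send $t_n$ strictly above the root, giving $t_n\le t_m$ for some $m>n$.

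So $N$ does not exhibit $t^*$ at $o^n$, and $t^*$ is not demonic there, by proposition 2. Thus, the true answer is never Ockham along $o^\omega$. By proposition 6, there is no efficient solution. This proves (1).

*Chains and finite patterns.* If $C$ is wqo, then so are the finite sequences over $C$ (Higman 1952) and the finite rooted trees labelled in $C$ (Kruskal 1960), under injective, order-preserving embeddings that weakly increase labels. Such embeddings are maps in the present sense. Conversely, the one-node patterns form a copy of $C$. So (2) follows from (1).

*All patterns.* Laver (1971), extending Nash-Williams (1965), proved that if $C$ is bqo, then the $C$-labelled rooted trees of height at most $\omega$, of arbitrary cardinality, are bqo under such embeddings. So the class of all patterns, and each of its subclasses, is then wqo by $\le$. This gives one direction of (3), and also the final assertion of the proposition.

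For the other direction, I adapt the usual unfolding of a bad function into well-founded trees (cf. Pequignot 2017). Suppose that the class of all patterns is wqo, so that $C$ is wqo. Suppose for contradiction that $h:[\omega]^\omega\to C$ is continuous and that $h(Y)\not\sqsubseteq h(Y^-)$ for all $Y$.

Let $a$ be minimal among the values of $h$. The theorem of Galvin and Prikry (1973) says that for each Borel subset of $[\omega]^\omega$ there is an infinite $H\subseteq\omega$ whose infinite subsets lie all inside it or all outside it. Apply this to the clopen set $\{Y:h(Y)\sqsubseteq a\}$. In the first case, minimality gives $h(H)\sqsubseteq a\sqsubseteq h(H^-)$, which is impossible. So, after restricting to $H$ and renumbering, we may assume that $h(Y)\not\sqsubseteq a$ for all $Y$.

Call a non-empty, finite, increasing sequence *decided* if $h$ is constant on its infinite extensions. Let $t_m$ consist of the finite increasing sequences that begin with $m$ and have no decided proper initial segment, ordered by extension. Label each decided node with the corresponding value of $h$, and label the other nodes with $a$. By continuity, $t_m$ has no infinite branch. So there are $m<n$ and a map $\phi:t_m\to t_n$.

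Let $p_1=(m)$. As long as $p_k$ is undecided, let $p_{k+1}$ be the initial segment of length $k+1$ of $(m)^\frown\phi(p_k)$. That sequence is increasing, since $\phi(p_k)$ begins with $n>m$. Inductively, $p_k$ is a node of $t_m$ of length $k$, its image has length at least $k$, and $p_k$ is an initial segment of $(m)^\frown\phi(p_k)$. These facts persist because $p_{k+1}$ is an immediate successor of $p_k$, so that $\phi(p_{k+1})$ properly extends $\phi(p_k)$.

The process stops at a decided $p_k$. Let $Y$ extend $(m)^\frown\phi(p_k)$. The label of $p_k$ is $h(Y)$, which is not $\sqsubseteq a$. So $\phi(p_k)$ is decided, and its label is $h(Y^-)$. Hence, $h(Y)\sqsubseteq h(Y^-)$. Contradiction. So $C$ is bqo, and (3) follows from (1). $\dashv$

**Proof of proposition 8.** Let $M$ be a solution, and let $Z\subseteq K$ be closed and non-empty. Then $Z$ is completely metrizable, and it is covered by the closed sets

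$$Z_n=\{x\in Z:M(x|m)=M(x|n)\text{ for all }m\ge n\}.$$

By the Baire category theorem, some $Z_n$ contains a non-empty set $Z\cap K_u$, where $u$ may be taken to have length at least $n$. On that set, $f$ has the constant value $M(u)$. So $K_u$ is disjoint from $\partial Z$, and $\mathrm{cl}\,\partial Z$ is a proper subset of $Z$.

Put $K^0=K$ and $K^\alpha=\bigcap_{\beta<\alpha}\mathrm{cl}\,\partial K^\beta$ for $\alpha>0$. These closed sets decrease strictly as long as they are non-empty, so $K^\gamma=\emptyset$ for some $\gamma$.

By induction, $Z(t)\subseteq K^{\mathrm{rk}(t)}$. For if $t=a*F$ and $\beta<\mathrm{rk}(t)$, then some $t'\in F$ has rank at least $\beta$, so $S(t)\subseteq\partial Z(t')\subseteq\partial K^\beta$. Hence, all demonic patterns have rank below $\gamma$.

Suppose that distinct answers $A,B$ are Ockham at $s$. Let $F$ contain one pattern demonic at $s$ of each rank that such patterns have. By lemma D, each member of $F$ is demonic against $A$ at $s$. So $A$ invites $c(A)*F$, which is therefore demonic at $s$. But its rank exceeds the rank of every member of $F$. Contradiction.

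If $C$ is bqo, then by propositions 6 and 7 the true answer is eventually Ockham along each stream. So the stated method is an Ockham solution. By proposition 4, it is efficient, and every efficient solution gives either the unique Ockham answer or "?". $\dashv$

**Proof of proposition 9.** I show by induction on $t=a*F$, of rank $\rho$, that every stream $x$ with final value at least $2\cdot\rho+1$ lies in $Z(t)$. Let $s$ be any initial segment of $x$ that includes all its drops. There is a stream $y\in K_s$ with $f(y)=a$ and with final value at least $2\cdot\rho$: take either $x$ itself or the stream that drops once more after $s$, to $2\cdot\rho$.

Let $t'\in F$ have rank $\rho'$. Then $2\cdot\rho'+1<2\cdot\rho$. The streams that follow $y$ past its last drop, for as long as one likes, and then drop once to $2\cdot\rho'+1$ have the opposite parity. They lie in $Z(t')$ by the induction hypothesis. So $y\in\partial Z(t')$ for each $t'\in F$, and $y\in S(t)$. Since $s$ can be arbitrarily long, $x\in Z(t)$.

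If $\rho<\lambda$, then $2\cdot\rho+1<\lambda$, because $2\cdot\rho=\rho+k$ for some finite $k$. So the stream with no drops lies in $Z(t)$ for every $t$ of rank below $\lambda$. Before the first drop, all such patterns are therefore demonic, and both answers are Ockham for them.

Now adopt the full standard. Reporting the current parity is a solution, $K$ is closed, and $C$ is finite. Given a history $s$, let $x$ extend it with no further drops. By propositions 6 and 7, $f(x)$ is Ockham at some initial segment $u\succeq s$ of $x$. Replacing the prefix $u$ with $s$ is an answer-preserving homeomorphism of $K_u$ onto $K_s$. These sets are open, and the definitions of $\partial$, $S$, and $Z$ are local, so the homeomorphism carries $Z(t)\cap K_u$ onto $Z(t)\cap K_s$ for each $t$. So $f(x)$, which is the current parity, is Ockham at $s$. It is the only Ockham answer, by proposition 8. $\dashv$

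**Proof of proposition 10.** First, each set $S(A*F)$ is either empty or equal to $K_A$. For let $t\in F$ have root label $B$. By induction, $Z(t)$ is either empty or $\mathrm{cl}(K_B)$. In the former case, $\partial Z(t)$ is empty. In the latter case,

$$K_A\cap\partial Z(t)=K_A\cap\mathrm{cl}\big(\mathrm{cl}(K_B)\setminus K_A\big).$$

If $B=A$, this set is empty, by the first stratification condition. If $B\ne A$, it equals $K_A\cap\mathrm{cl}(K_B)$, which is empty or $K_A$, by the second. The claim follows. By the second condition again, each $Z(t)$ includes every set $K_B$ that it meets.

Let $A$ be Ockham at $s$ under Kelly's standard, and let it invite $A*F$ at $s$. The one-node chain $(A)$ is invited and hence demonic, so $K_A$ meets $K_s$. Let $t\in F$. Then $Z(t)\cap K_s$ meets $K_B$ for some $B\ne A$, so $K_B\subseteq Z(t)$. The chain $(B)$ is demonic against $A$ at $s$, so $(A,B)$ is demonic at $s$, and $K_A$ meets $\mathrm{cl}(K_B)$. Hence,

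$$K_A\subseteq\mathrm{cl}(K_B)\subseteq\mathrm{cl}(Z(t)\setminus K_A),$$

so $K_A\subseteq\partial Z(t)$. Thus, $K_A\subseteq S(A*F)$, and $A*F$ is demonic at $s$. So $A$ is Ockham under the full standard. The converse holds because the full class includes Kelly's. $\dashv$
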